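# Bounded Randomness in Mixing Online Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much randomness an online learner needs to compete with the best sequence of $\ell$ predictors when it pays for movement in an arbitrary metric space. We prove that the optimal competitive ratio of a uniform mixture of $k$ deterministic learners is $\Theta(\ell^2+2^\ell/k)$, for all $\ell\ge2$ and $k\ge1$. It follows that $\ell-2\log_2\ell\pm O(1)$ random bits, drawn once, are necessary and sufficient for the optimal ratio $O(\ell^2)$, regardless of the horizon and the size of the space. The same bounds hold for chasing small sets and for layered graph traversal.

## 1 Introduction

An online decision maker often has several learned predictors to choose from, and the best one may change over time (Herbster & Warmuth, 1998). When decisions are states of a physical or computational system, changing predictors also means moving between their states (Blum & Burch, 2000). The price of a switch then varies with time and has no fixed upper bound. Antoniadis et al. (2023) formalized the task of competing with the best sequence of $\ell$ predictors in this setting.

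Randomization has an exponential effect on this task. The optimal competitive ratio is $\Theta(2^\ell)$ for deterministic learners (Fiat et al., 1998; Coester & Tudose) and $\Theta(\ell^2)$ for randomized ones (Bubeck et al., 2022; 2023). The optimal randomized learner, however, draws fresh random numbers for as long as it runs. Cosson & Massoulié (2024) asked whether such unlimited randomness is inherent to online problems with movement costs, and showed that $2\log_2 n$ bits suffice on a space of $n$ points. Their bound grows with the state space, even if there are only a few predictors. To our knowledge, it was open whether any number of bits depending on $\ell$ alone gives a ratio polynomial in $\ell$.

In this paper, we determine the whole tradeoff. A learner with $k$ equally likely seeds has optimal competitive ratio

$$\Theta\!\left(\ell^2+\frac{2^\ell}{k}\right).$$

Up to an overall constant, each random bit halves the ratio until it reaches the fully randomized value.

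Our construction views the seeds as agents on the tree of cheapest histories. We replace the shortest-path length in this tree by a smooth minimum, and use its gradient to limit the number of agents in each subtree. Near the root the agents share capacities, and near the leaves each acts alone. A single potential argument pays for both kinds of movement.

## 2 Background

The learner starts at a point $s_0$ of a space with distance $d$. We allow distinct points to be at distance zero. In round $t$, predictor $i\in\{1,\dots,\ell\}$ suggests a state $s_{t,i}$ with a cost $c_{t,i}\in[0,\infty)$. The learner sees these costs and the distances among all states suggested so far, and selects an index $i_t$. With $s_{0,i_0}=s_0$, its total cost is

$$\sum_{t=1}^T\Big(d(s_{t-1,i_{t-1}},s_{t,i_t})+c_{t,i_t}\Big).$$

We write $\mathrm{OPT}$ for the minimum of this sum over all index sequences. Inputs are fixed before the learner draws its seed. A learner is *$\rho$-competitive* if its expected cost is at most $\rho\,\mathrm{OPT}+\beta$ on every input, where $\beta$ does not depend on the input.

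The case of zero costs is known as chasing sets of size $\ell$. If, in addition, the sets are the successive layers of a weighted tree, we obtain layered tree traversal. Traversal of general layered graphs (Papadimitriou & Yannakakis, 1991) reduces deterministically to the tree case (Fiat et al., 1998).

### 2.1 Barely Random Learners

An algorithm is *barely random* if its number of random bits does not grow with the input (Reingold et al., 1994). We count seeds rather than bits.

**Definition 1.** A *team* of size $k$ is a list of $k$ deterministic learners, one of which is selected uniformly before the first round. We denote by $\rho(\ell,k)$ the infimum of the competitive ratios of such teams.

All members see the same input, so each can simulate the others. We may therefore describe a team as one deterministic procedure that controls $k$ agents.

We use two published lower bounds for traversing layered trees with at most $\ell$ vertices per layer.

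**Fact 1** (Fiat et al., 1998). No deterministic algorithm has competitive ratio below $2^{\ell-2}$.

**Fact 2** (Bubeck et al., 2023). Every randomized algorithm has competitive ratio $\Omega(\ell^2)$.

Both apply to our learners, since a learner traverses a layered tree by walking to its selected vertex in each layer. Scaling up the edge lengths makes the additive term $\beta$ negligible.

### 2.2 Evolving Trees

We work with a binary version of the evolving tree game of Bubeck et al. (2022).

**Definition 2.** An *evolving tree* is a rooted tree in which each node is a leaf or has two children. Each node $v$ has a *stem*, the edge above it, of length $w_v$. The root's stem begins at a fixed origin. Initially there is one leaf, with a stem of length zero. Three operations are allowed:

1. *Grow* increases the stem length of a leaf.
2. *Fork*, allowed when there are fewer than $\ell$ leaves, gives a leaf two children whose stems have a common length $\zeta>0$.
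3. *Delete*, allowed when there are at least two leaves, removes a leaf and joins the stems of its parent and sibling.

Agents occupy leaves and pay for the distance they travel. Growth carries them along a stem. After a fork they must proceed to a new leaf, and before a deletion they must leave the deleted one. We let the team lengthen a leaf that is about to be deleted, paying for any resulting travel.

At any time, let $h$ be the smallest distance from the origin to a leaf, and let $Z$ be the sum of the fork lengths $\zeta$ so far.

**Lemma 1.** Suppose a deterministic online strategy for $k$ agents has total travel at most $M(h+Z)$ after every finite sequence of operations. Then, for every $\eta>0$, there is a team whose $k$ costs sum to at most $M(\mathrm{OPT}+\eta)$ on every input.

Proofs of all lemmas are in the appendix. All constants hidden in asymptotic notation are absolute.

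## 3 Soft Value of a Tree

Fix $\ell\ge2$ and $k\ge1$, and put

$$J:=\max\{1,\ \ell-1-\lfloor\log_2k\rfloor\},\qquad N:=k2^J.$$

Then $1\le J\le\ell-1$ and

$$N\le2^\ell+2k,\qquad 2^{\ell-J}\le2k.\tag{1}$$

We give each internal node a *rank* in $\{1,\dots,\ell-1\}$, and keep ranks strictly decreasing along every path from the root. An internal node is *upper* if its rank exceeds $J$, and *lower* otherwise. Leaves are neither. Define

$$(q_r,\mu_r):=\begin{cases}\big(\min\{r^2,\ell\},\ 1-(r+1)^{-2}\big),&r\le J,\\(\ell,\ 1),&r>J,\end{cases}$$

and

$$\sigma_r(a,b):=\mu_r\big(a^{-q_r}+b^{-q_r}\big)^{-1/q_r}.$$

**Definition 3.** The *soft value* of a leaf $v$ is $V_v:=w_v$. For a node $u$ of rank $r$ with children $c,s$, it is

$$V_u:=w_u+S_u,\qquad S_u:=\sigma_r(V_c,V_s).$$

We write $V$ for the value of the root. The *weight* of a node $v$ is $\gamma_v:=\partial V/\partial V_v$. Thus the root has weight $1$, and $\gamma_c=\gamma_u\,\partial S_u/\partial V_c$.

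All stems other than the root's have positive length, so these derivatives exist.

**Lemma 2.** Let $a,b>0$, and abbreviate $q=q_r$, $\mu=\mu_r$ and $\sigma=\sigma_r(a,b)$.

1. The function $\sigma_r$ is increasing and concave. Moreover, $\sigma\le\min\{a,b\}$ and $a\,\partial_a\sigma+b\,\partial_b\sigma=\sigma$.
2. If $r>J$, then $\partial_a\sigma=(\sigma/a)^{\ell+1}$ and $\partial_a\sigma+\partial_b\sigma\ge2^{-1/\ell}$.
3. If $a\le(1+q^{-2})b$, then $\partial_a\sigma\ge\frac\mu2e^{-3/q}$ and $a\le\mu^{-1}e^{2/q}\sigma$.
4. If $r\le J$, then $\sigma_{r+1}(a,b)-\sigma_r(a,b)\ge\sigma_{r+1}(a,b)/(14r^3)$.

In particular, $V\le h$. Our strategy never decreases $V$, and we charge travel to its increase.

**Definition 4.** A *terminal* is a node that is not upper but whose proper ancestors are all upper. The *crown* consists of the upper nodes and the terminals. For a crown node $v$, put $L_v:=w_v$ if $v$ is upper, and $L_v:=V_v$ if $v$ is a terminal.

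In the crown, the entire subtree of a terminal is represented by one stem. The next lemma shows that weights in the crown change slowly. We write $a_+:=\max\{a,0\}$.

**Lemma 3.** Suppose the value of one leaf or lower node increases continuously, and the values of its ancestors are recomputed. Then

$$\sum_{z\in\mathrm{crown}}L_z\,(d\gamma_z)_+\le(\ell^2-1)\,dV.$$

## 4 On the Choice of Exponents

A tree with two leaves explains why the exponent depends on the rank. This example is only motivation, and we set $\mu=1$ in it. Suppose the two stems have nearly equal lengths.

With the exact minimum, an arbitrarily small growth transfers all the weight from one leaf to the other. Agents following the weights would travel far while the value barely changes.

With $q=1$, the soft value is the effective resistance of two parallel wires. Weights now change slowly, but each leaf has weight $1/4$. Repeating this loss at every level produces weights of order $4^{-\ell}$, whereas we need $2^{-\ell}$.

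With a general exponent, each leaf has weight $2^{-1-1/q}$. The losses beyond halving have a bounded product if the numbers $1/q_r$ have a bounded sum. A larger exponent, however, forces an agent to switch sides after a smaller change in lengths. We will see that individual switches at rank $r$ enter the total cost with a factor $2^{-r}$. Polynomial growth of $q_r$ therefore satisfies both requirements.

The factors $\mu_r$ have a different role. They ensure that increasing the rank of a lower node increases its value, which pays for the accompanying reorganization.

## 5 Understanding the Cost of Movement

Let $x_v$ be the number of agents in the subtree of $v$. For a crown node whose parent has rank $r$, with $r=\ell$ for the root, define the *capacity*

$$b_v:=3k\,2^{(\ell-r)/\ell}\,\gamma_v-(2^{r-J}-1).\tag{2}$$

Capacities may be negative. The subtracted term reserves room for rounding at the levels below. For a fixed weight, the capacity decreases as $r$ increases.

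**Lemma 4.** Every crown node satisfies $b_v+1\le6k\gamma_v$, and the root has capacity at least $k$. If $u$ is upper with children $c,s$, then $b_c+b_s\ge b_u+1$.

To *descend greedily* means to move repeatedly to the child of smaller soft value until reaching a leaf. All ties are broken by a fixed rule.

> **Algorithm 1: Settle.** Apply the following rules until neither applies.
>
> **Switch.** Suppose an agent is in the subtree of a child $c$ of a lower node $u$ of rank $r$, and the other child $s$ satisfies $V_c\ge(1+q_r^{-2})V_s$. Take the lowest such $u$ for this agent. Move the agent to $s$ and descend greedily.
>
> **Transfer.** Suppose no switch applies, and a terminal $t$ has $x_t\ge1$ and $x_t\ge b_t+1$. Move one of its agents up to the lowest ancestor $u$ of $t$ with $x_u<b_u+1$, and enter the other child of $u$. At each upper node, continue to the child with smaller $x-b$. On reaching a terminal, descend greedily. All counts refer to the configuration before the move.

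We call a configuration *settled* when neither rule applies. Put $D:=2e^6$ and $C_0:=12e^9$.

**Lemma 5.** Let $v$ be a leaf or a lower node.

1. Consider a path from the top of the stem of $v$ down to a leaf. Suppose that at each internal node, of rank $r$, its chosen child $c$ and the other child $s$ satisfy $V_c\le(1+q_r^{-2})V_s$. Then the path has length at most $DV_v$.
2. If the configuration is settled and $v$ has $m$ lower proper ancestors, then $x_v\le C_0k2^m\gamma_v$.

If $S_u$ at one lower node $u$ is temporarily larger than Definition 3 prescribes, part 1 still holds. Part 2 still holds unless $u$ is a proper ancestor of $v$.

We use two nonnegative potentials. The first is

$$\Phi:=D\sum_{v\in\mathrm{crown}}L_v\big(2\max\{x_v,b_v\}-x_v\big).$$

The expression in parentheses equals $|x_v-b_v|+b_v$. Its first part resembles the transport distance on a tree. Adding $b_v$ ensures that lowering a capacity never increases the potential.

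The second potential is

$$\Psi:=4D\sum_{\text{agents }a}\ \sum_{\substack{u\text{ lower}\\ \text{ancestor of }a}}q_{r(u)}^2\,\big(V_{c(a,u)}-V_{s(a,u)}\big)_+.$$

Here $r(u)$ is the rank of $u$, $c(a,u)$ is the child of $u$ on the agent's side, and $s(a,u)$ is the other child.

**Lemma 6.** Every switch and every transfer is well defined, and decreases $\Phi+\Psi$ by at least the distance traveled.

It remains to bound how much the potentials increase as the tree changes.

## 6 Competitive Ratio with $k$ Learners

We implement the tree operations using two primitives.

To *raise* a leaf, we increase its stem length continuously. To raise a lower node $u$, we increase $S_u$ continuously, leaving its children unchanged. In both cases we recompute the ancestors' values, and pause to run Settle whenever one of its rules becomes applicable.

To *promote* a node $u$ from rank $r$ to $r+1$, we first raise $S_u$ from $\sigma_r(V_c,V_s)$ to $\sigma_{r+1}(V_c,V_s)$. This step is empty if $r>J$. We then change the rank and run Settle. We promote only when ranks remain strictly decreasing and at most $\ell-1$.

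> **Algorithm 2: Tree operations.**
>
> **Grow.** Raise the leaf by the requested amount.
>
> **Fork.** Going down from the root, promote the $i$th proper ancestor of the leaf until it has rank $\ell-i$. Raise the leaf by $3\zeta/8$. Then place a node of rank $1$ at the former tip, and extend the newly grown segment to length $\zeta$, carrying its agents along. Attach a second leaf of length $\zeta$ to the new node.
>
> **Delete.** Let the leaf have parent $u$ and sibling $s$. Raise the leaf to infinite length. If $u$ is lower, then raise $S_u$ from its limit $\mu_{r(u)}V_s$ to $V_s$. Remove the leaf, join the stems of $u$ and $s$, and run Settle. The joined node keeps the rank of $s$, if $s$ has one.

Before a fork there are at most $\ell-1$ leaves, so the leaf has at most $\ell-2$ proper ancestors. The promotions leave each of them with rank at least $2$, making room for the new node. The limit in Delete is justified in the proof below.

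**Theorem 1.** There is an absolute constant $C$ such that, for all $\ell\ge2$, $k\ge1$ and $\eta>0$, some team of size $k$ satisfies, on every input,

$$\sum_{a=1}^k\mathrm{cost}(a)\le C\,(2^\ell+k\ell^2)\,(\mathrm{OPT}+\eta).$$

*Proof.* Let $E$ be the total distance traveled plus $\Phi+\Psi$. Initially $E=V=0$. We show that throughout the execution

$$E\le O(N+k\ell^2)\,V+kZ.\tag{3}$$

By Lemma 6, switches and transfers do not increase $E$. We consider the other changes in turn.

*Raising a node.* Suppose $v$ is being raised. Between moves the configuration is settled. By the chain rule,

$$\gamma_z\,dV_z=dV\quad\text{for }z=v\text{ and for every ancestor }z\text{ of }v.\tag{4}$$

If $v$ is a leaf, it has at most $J$ lower ancestors. Lemma 5 bounds the distance its agents are carried by

$$x_v\,dV_v\le C_0N\,dV.$$

Next consider $\Phi$. Only one crown length changes, namely that of the terminal $t$ at or above $v$. Since the configuration is settled, Lemma 4 gives $\max\{x_t,b_t\}\le6k\gamma_t$. The function $2\max\{x,b\}-x$ is nondecreasing and $2$-Lipschitz in $b$, and $(db_z)_+\le6k(d\gamma_z)_+$ by (2). Using (4) and Lemma 3,

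$$d\Phi\le12Dk\,\gamma_t\,dV_t+12Dk\sum_{z\in\mathrm{crown}}L_z(d\gamma_z)_+\le12Dk\ell^2\,dV.$$

A term of $\Psi$ can increase only if its node $u$ is a proper ancestor of $v$ and its agent is on the same side of $u$ as $v$. Let $r$ be the rank of $u$, and let $c$ be the child on that side. This child has at most $J-r+1$ lower proper ancestors, so Lemma 5 gives $x_c\le2C_0N2^{-r}\gamma_c$. The ancestors have distinct ranks, and $q_r\le r^2$. Hence, by (4),

$$d\Psi\le8C_0DN\sum_{r\ge1}r^42^{-r}\,dV=O(N)\,dV.$$

Together, these estimates give $dE\le O(N+k\ell^2)\,dV$.

*Changing a rank.* Promoting an upper node only lowers its children's capacities, so it does not increase $E$.

Now suppose $u$ has rank $r\le J$. Consider the settled configuration at the end of its raise, just before the rank changes, and let $\Delta V$ be the increase of $V$ during that raise. The root value is a concave function of $S_u$, so $\gamma_u$ is smallest at the end. With all quantities evaluated at that time, part 4 of Lemma 2 gives

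$$\Delta V\ge\frac{\gamma_uS_u}{14r^3}.\tag{5}$$

Lemma 5 and part 3 of Lemma 2 also give

$$x_u\le C_0N2^{-r}\gamma_u,\qquad V_c\le10S_u\ \text{ for each occupied child }c.\tag{6}$$

If $r<J$, only the terms of $\Psi$ at $u$ change. For an occupied child $c$ with sibling $s$, we have $(V_c-V_s)_+\le q_r^{-2}V_c$ because no switch applies. Since $q_{r+1}\le4q_r$, the new terms sum to at most $640D\,x_uS_u$.

If $r=J$, then $u$ changes from a terminal to an upper node. Its terms in $\Psi$ disappear, and its own term in $\Phi$ does not increase. Its children become terminals. Their new terms in $\Phi$ sum to at most

$$D\sum_{c}V_c\,(x_c+12k\gamma_c)\le D\,(10x_u+12k\gamma_u)\,S_u,$$

where we used (6) and the identity $\sum_c\gamma_cV_c=\gamma_uS_u$ from Lemma 2. In this case $k=N2^{-r}$.

In both cases, (5) and (6) bound the increase of $E$ by

$$O(N2^{-r}\gamma_uS_u)=O(Nr^32^{-r}\Delta V)=O(N)\,\Delta V.$$

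Each raise is charged in this way at most once.

*Completing a fork.* Since $\sigma_1(\zeta,\zeta)=3\zeta/8$, the new internal node has the same value as the raised leaf it replaces. It is lower, so $\Phi$ is unchanged. Its children have equal values, so the new terms of $\Psi$ vanish and the configuration remains settled. The extension carries at most $k$ agents by at most $\zeta$ each. This accounts for the term $kZ$ in (3).

*Finiteness and deletion.* Each switch or transfer traverses the stems of two siblings. During any one raise or call to Settle, these lengths are bounded below by a positive number. Also, $V$ stays bounded, even when a leaf is raised to infinity, because another leaf has finite depth. The estimates above hold after any finite number of moves, and the potentials are nonnegative. Thus only finitely many moves occur in each raise or call to Settle.

As a leaf $v$ is raised to infinity, $\gamma_v$ tends to zero. By Lemma 5 it is eventually empty. If it is a terminal, its capacity is eventually negative, so its term in $\Phi$ is zero. Any terms of $\Psi$ at its parent $u$ also eventually vanish. All other terms converge, and (3) passes to the limit.

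When the stems are joined, $S_u=V_s$, so no ancestor's value changes. If $u$ is lower, neither potential changes. If $u$ is upper, then $\gamma_s=\gamma_u$ and $x_s=x_u$. The joined node has capacity $b_u\le b_s$ by (2), so $\Phi$ does not increase and $\Psi$ is unchanged.

No step decreases $V$, so summing these estimates proves (3). After each operation $V\le h$. By (1), total travel is therefore $O(2^\ell+k\ell^2)(h+Z)$, and Lemma 1 completes the proof. ∎

The closest earlier results are the two ends of this bound. With unlimited randomness, Ramesh (1995) obtained the first polynomial ratio for layered graph traversal, and Bubeck et al. (2022) obtained $O(\ell^2)$ by mirror descent. We follow the latter in treating deletion as growth to infinity. Without randomness, Burley (1996) obtained $O(\ell2^\ell)$, and Coester & Tudose improved this to $O(2^\ell)$. Their algorithm also switches between subtrees at a level-dependent ratio of lengths. Theorem 1 recovers both optimal orders without using either result, and supplies the range between them.

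Combining a transport potential with reserved mass to round a fractional strategy is due to Cosson & Massoulié (2024), whose teams have size $n^2$ on an $n$-point space. Coester & Cosson (2026) developed barely random algorithms for the server problem. Electrical rules, which correspond to exponent $1$ here, appear in Coppersmith et al. (1993) and Coester & Koutsoupias (2019). Predicting with the gradient of a smooth potential is standard in online learning (Cesa-Bianchi & Lugosi, 2006).

Theorem 1 is tight for every team size.

**Theorem 2.** For all $\ell\ge2$ and $k\ge1$,

$$\rho(\ell,k)=\Theta\!\left(\ell^2+\frac{2^\ell}{k}\right).$$

The same holds for chasing sets of size $\ell$ and for traversing layered graphs of width $\ell$.

*Proof.* Dividing Theorem 1 by $k$ gives the upper bound. If a team is $\rho$-competitive, each member is $k\rho$-competitive, since costs are nonnegative. Fact 1 gives $\rho\ge2^{\ell-2}/k$, and Fact 2 gives $\rho=\Omega(\ell^2)$. These lower bounds already hold for layered trees. The upper bound includes set chasing and layered trees as special cases, and extends to layered graphs by the deterministic reduction of Fiat et al. (1998). ∎

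## 7 Short and Imperfect Seeds

Theorem 1 bounds the sum of all members' costs, so the member need not be selected uniformly. A single team is then optimal for every quality of seed.

**Theorem 3.** Let $B:=\lceil\ell-2\log_2\ell\rceil$. There is one list of $2^B$ deterministic learners with the following property. For every $H\in[0,B]$, any distribution on the list whose probabilities are at most $2^{-H}$ gives an $O(2^{\ell-H})$-competitive learner.

Conversely, any learner whose seed takes some value with probability at least $2^{-H}$ has competitive ratio at least $2^{\ell-H-2}$.

*Proof.* Apply Theorem 1 with $k=2^B$. Since $k\ell^2\le2^{\ell+1}$, the members' costs sum to $O(2^\ell)(\mathrm{OPT}+\eta)$. The expected cost is at most $2^{-H}$ times this sum.

For the converse, fix the likely seed of a $\rho$-competitive learner. The resulting deterministic learner is $2^H\rho$-competitive, and Fact 1 applies. ∎

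Taking $H=B$ shows that $B$ fair bits give ratio $O(\ell^2)$. In the other direction, a seed of Shannon entropy $H$ has a value of probability at least $2^{-H}$. A ratio of at most $A\ell^2$ therefore requires

$$H\ge\ell-2\log_2\ell-\log_2(4A).$$

Taking $H=0$ shows that every member of the list is $O(2^\ell)$-competitive. Thus the same learner keeps the optimal deterministic guarantee even if the adversary learns its seed.

## 8 Conclusion

We determined, up to constant factors, how the competitive ratio for mixing $\ell$ predictors depends on the available randomness. The optimal seed length is $\ell-2\log_2\ell\pm O(1)$, independent of the horizon and the state space. We did not optimize constants or running time, and our procedure may simulate exponentially many agents. It remains open whether one member of such a team can be run in time polynomial in $\ell$ per round.

## References

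Antoniadis, A., Coester, C., Eliáš, M., Polak, A., and Simon, B. Mixing predictions for online metric algorithms. *ICML*, 2023.

Blum, A. and Burch, C. On-line learning and the metrical task system problem. *Machine Learning*, 39, 2000.

Bubeck, S., Coester, C., and Rabani, Y. Shortest paths without a map, but with an entropic regularizer. *FOCS*, 2022.

Bubeck, S., Coester, C., and Rabani, Y. The randomized $k$-server conjecture is false! *STOC*, 2023.

Burley, W. R. Traversing layered graphs using the work function algorithm. *Journal of Algorithms*, 20, 1996.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Coester, C. and Cosson, R. Randomized $k$-server in polynomial time. arXiv:2605.01497, 2026.

Coester, C. and Koutsoupias, E. The online $k$-taxi problem. *STOC*, 2019.

Coester, C. and Tudose, A. Chasing small sets optimally against adaptive adversaries. Preprint.

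Coppersmith, D., Doyle, P., Raghavan, P., and Snir, M. Random walks on weighted graphs and applications to on-line algorithms. *Journal of the ACM*, 40, 1993.

Cosson, R. and Massoulié, L. Barely random algorithms and collective metrical task systems. *NeurIPS*, 2024. arXiv:2403.11267.

Fiat, A., Foster, D. P., Karloff, H., Rabani, Y., Ravid, Y., and Vishwanathan, S. Competitive algorithms for layered graph traversal. *SIAM Journal on Computing*, 28, 1998.

Herbster, M. and Warmuth, M. K. Tracking the best expert. *Machine Learning*, 32, 1998.

Papadimitriou, C. H. and Yannakakis, M. Shortest paths without a map. *Theoretical Computer Science*, 84, 1991.

Ramesh, H. On traversing layered graphs on-line. *Journal of Algorithms*, 18, 1995.

Reingold, N., Westbrook, J., and Sleator, D. D. Randomized competitive algorithms for the list update problem. *Algorithmica*, 11, 1994.

## Appendix

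**Proof of Lemma 1.** Let $O_{t,i}$ be the cheapest cost of an index sequence ending at predictor $i$ in round $t$. Round $0$ has one state, $s_0$, of cost zero, and

$$O_{t,i}=\min_j\big\{O_{t-1,j}+d(s_{t-1,j},s_{t,i})+c_{t,i}\big\}.$$

Fix a minimizing $j$ and call $(t-1,j)$ the predecessor of $(t,i)$. For this $j$, write $e_{t,i}:=d(s_{t-1,j},s_{t,i})+c_{t,i}$.

We maintain one leaf for each current predictor. In round $t$, first delete the leaves that are not predecessors. Next, fork each remaining leaf repeatedly until there is one leaf for each of its successors. Finally, grow the leaf of $(t,i)$ by $e_{t,i}$, and call the added piece the *segment* of $(t,i)$. There are never more than $\ell$ leaves. Each learner selects the predictor whose leaf its agent occupies at the end of the round.

Use length $\eta2^{-n-1}$ for the $n$th fork, so that $Z\le\eta/2$. The leaf of $(t,i)$ has depth at most $O_{t,i}+Z$. At the end, therefore, $h+Z\le\mathrm{OPT}+\eta$.

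To compare costs, retain all stems ever created. This gives a metric tree in which each agent follows a walk. Suppose a learner selects $j$ in round $t-1$ and $i$ in round $t$. Its agent must traverse the segment of every pair that lies on exactly one of the predecessor chains of $(t-1,j)$ and $(t,i)$. These pairs include $(t,i)$, and the distance terms of their segments form a walk from $s_{t-1,j}$ to $s_{t,i}$. By the triangle inequality, the agent travels at least $d(s_{t-1,j},s_{t,i})+c_{t,i}$. Summing over rounds and agents proves the lemma. ∎

**Proof of Lemma 2.** The function $\sigma_r$ is a positive multiple of a power mean with negative exponent. It is thus increasing, concave and homogeneous of degree one. Euler's identity and the bounds

$$\mu2^{-1/q}\min\{a,b\}\le\sigma\le\min\{a,b\}\tag{7}$$

give part 1.

With $p:=1/(1+(a/b)^q)$, differentiation gives

$$\partial_a\sigma=\mu\,p^{1+1/q},\qquad\partial_b\sigma=\mu\,(1-p)^{1+1/q}.$$

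For $r>J$ we have $\mu=1$, $q=\ell$ and $p=(\sigma/a)^\ell$. By convexity, the sum of the derivatives is smallest at $p=1/2$. This proves part 2.

In part 3, $(a/b)^q\le e^{1/q}$, so $p\ge\frac12e^{-1/q}$. Hence

$$\partial_a\sigma\ge\frac\mu2\exp\Big(-\frac{\ln2}{q}-\frac1q-\frac1{q^2}\Big)\ge\frac\mu2e^{-3/q}.$$

Also $a\le(1+q^{-2})\min\{a,b\}$, which together with (7) gives $a\le\mu^{-1}e^{2/q}\sigma$.

Finally, $(a^{-q}+b^{-q})^{-1/q}$ is nondecreasing in $q$, so $\sigma_r\le(\mu_r/\mu_{r+1})\sigma_{r+1}$. Part 4 follows from

$$1-\frac{\mu_r}{\mu_{r+1}}\ge\mu_{r+1}-\mu_r\ge\frac1{(r+1)^2}-\frac1{(r+2)^2}\ge\frac2{(r+2)^3}\ge\frac1{14r^3}.\qquad∎$$

**Proof of Lemma 3.** For a child $c$ of an upper node $u$, Lemma 2 gives $\gamma_c/\gamma_u=(S_u/V_c)^{\ell+1}$. Since $V_c$ does not decrease,

$$d\ln(\gamma_c/\gamma_u)\le(\ell+1)\,\frac{dS_u}{S_u}.$$

All proper ancestors of a crown node $z$ are upper. Consequently,

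$$(d\gamma_z)_+\le(\ell+1)\,\gamma_z\sum_{u\text{ proper ancestor of }z}\frac{dS_u}{S_u}.$$

Applying Euler's identity from the terminals upward gives, for every upper node $u$,

$$\sum_{\substack{z\in\mathrm{crown}\\z\text{ strictly below }u}}L_z\gamma_z=\gamma_uS_u.$$

Exchanging the order of summation, we obtain

$$\sum_{z\in\mathrm{crown}}L_z(d\gamma_z)_+\le(\ell+1)\sum_{u\text{ upper}}\gamma_u\,dS_u.$$

A term on the right equals $dV$ if $u$ is an ancestor of the increasing node, and is zero otherwise. There are at most $\ell-1$ such ancestors. ∎

**Proof of Lemma 4.** In (2) we always have $J<r\le\ell$. The coefficient of $\gamma_v$ is therefore at most $6k$, and the subtracted term is at least $1$. The root has capacity $3k-2^{\ell-J}+1\ge k$ by (1).

If $u$ is upper with rank $r$, part 2 of Lemma 2 gives $\gamma_c+\gamma_s\ge2^{-1/\ell}\gamma_u$. Thus

$$b_c+b_s\ge3k\,2^{(\ell-r-1)/\ell}\gamma_u-(2^{r+1-J}-1)+1\ge b_u+1,$$

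since the rank used to define $b_u$ is at least $r+1$. ∎

**Proof of Lemma 5.** Ranks on a path are distinct, and

$$\sum_{r\le J}\frac1{q_r}\le\sum_{r\le J}\Big(\frac1{r^2}+\frac1\ell\Big)<3,\qquad\prod_{r\le J}\mu_r\ge\frac12.\tag{8}$$

For part 1, let $\lambda_z$ be the remaining length of the path from the top of the stem of $z$. At the leaf, $\lambda_z=V_z$. Suppose $\lambda_c\le KV_c$ with $K\ge1$, and let the parent $u$ of $c$ have rank $r$. By part 3 of Lemma 2,

$$\lambda_u=w_u+\lambda_c\le K\mu_r^{-1}e^{2/q_r}(w_u+S_u).$$

By (8), the product of these factors along the path is at most $2e^6=D$. The argument remains valid if some $S_u$ is larger than prescribed.

For part 2, assume $x_v\ge1$, and let $t$ be the terminal at or above $v$. No transfer applies, so Lemma 4 gives

$$x_v\le x_t<b_t+1\le6k\gamma_t.$$

No switch applies to an agent in the subtree of $v$. Part 3 of Lemma 2 therefore applies at each of the $m$ lower proper ancestors of $v$. With (8), this gives $\gamma_v\ge\frac12e^{-9}2^{-m}\gamma_t$, and the bound follows. Definition 3 was used only at proper ancestors of $v$. ∎

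**Proof of Lemma 6.** Consider a switch at a node $u$ of rank $r$, from child $c$ to child $s$. Since $u$ is the lowest applicable node, part 1 of Lemma 5 bounds the ascent by $DV_c$. It bounds the greedy descent by $DV_s\le DV_c$. Before the move, the agent's term at $u$ is

$$4Dq_r^2(V_c-V_s)\ge\frac{4DV_c}{1+q_r^{-2}}\ge2DV_c.$$

Afterward, its terms at and below $u$ are zero, and its other terms are unchanged. Counts in the crown do not change. Thus $\Phi+\Psi$ decreases by at least the distance traveled.

Now consider a transfer, and put $\xi_v:=x_v-b_v$ before the move. The starting terminal has $\xi\ge1$, while the root has $\xi\le0$ by Lemma 4. Hence the ancestor $u$ exists. Let $c$ be its child on the ascent, and let $s$ be the other child. By Lemma 4,

$$\xi_c+\xi_s\le\xi_u-1<0.$$

Since $\xi_c\ge1$, we get $\xi_s<-1$. At any upper node with $\xi<-1$, the children's values of $\xi$ sum to less than $-2$. The child chosen by the rule therefore also has $\xi<-1$.

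Below $u$, each crown node on the ascent has $x_v\ge b_v+1$ and loses one agent. Each crown node on the descent has $x_v<b_v-1$ and gains one. In both cases $2\max\{x_v,b_v\}-x_v$ decreases by exactly $1$. Thus $\Phi$ decreases by $D\sum L_v$, summed over these nodes.

No switch applied before the transfer, and the final descent is greedy. Part 1 of Lemma 5 therefore bounds the travel within the stem and subtree of each of the two terminals by $D$ times its soft value. The whole move has length at most $D\sum L_v$. Finally, all of the agent's terms in $\Psi$ are zero after the move, so $\Psi$ does not increase. ∎
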